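# Minimum range approach to blind separation of dependent bounded sources: Polynomial time recovery under an endpoint condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum range contrast for blind source separation (BSS) relies on the support of the sources rather than on their independence, and its population version has no spurious local maximum. This does not yield an efficient method, since sample ranges may need exponentially many observations to approach the true ones. We show that the support can nevertheless be exploited in polynomial time. The mixture is linear, invertible and noiseless, and the observations are i.i.d. The only hypothesis on the $K$ bounded sources is that each, given all the others, falls within relative distance $t$ of either end of its range with probability at least $\alpha t^\beta$, for known constants $\alpha>0$ and $\beta\ge1$. The dependence is otherwise arbitrary, no density is required, and the source covariance may be ill-conditioned. From $N\ge K^{C_0}$ observations, a randomized algorithm running in time polynomial in $N$ recovers all sources, with high probability, with mean absolute error $O((K\log N/N)^{1/\beta})$. For small $\alpha$, the exponent $1/\beta$ is optimal. The constant $C_0$ depends only on $\alpha$ and $\beta$, but is very large.

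*Keywords:* Blind source separation; Dependent sources; Range; Bounded component analysis; Sum of squares

## 1. Introduction

In blind source separation (BSS), $K$ signals have to be reconstructed from $K$ unknown combinations of them. We consider the noiseless model $\mathbf X=\mathbf A\mathbf S+\mathbf x_0$, in which the invertible matrix $\mathbf A$, the offset $\mathbf x_0$ and the law of $\mathbf S=[S_1,\dots,S_K]^{\mathrm T}$ are unknown. The sources are bounded, and we normalize each of them to have endpoints $\pm1$. The data are $N$ independent copies $\mathbf X_1,\dots,\mathbf X_N$ of $\mathbf X$.

For bounded sources, Pham [14] proposed to maximize

$$f(\mathbf B)=\log|\det\mathbf B|-\sum_{i=1}^K\log R(\mathbf b_i\mathbf X),\tag{1}$$

where $\mathbf b_i$ is the $i$th row of $\mathbf B$ and $R$ is the range. Vrins and Pham [21] proved that this contrast is *discriminant* for independent sources: every local maximum separates them. They also treated the extraction of $P\le K$ sources. For (1), their argument needs only the identity

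$$R\Big(\sum_j w_jS_j\Big)=\sum_j|w_j|\,R(S_j),\tag{2}$$

which holds whenever the support of $\mathbf S$ is a box. The range therefore promises tractable separation without independence.

However, the analysis in [21] concerns the true range, and leaves aside both sample size and optimization cost. The gap is serious. The average of $K$ independent symmetric signs has range $2$, but its sample range is $O(\sqrt{\log N/K})$ with high probability. Thus (2) is not even approximately visible until $N$ is exponential in $K$.

This paper shows that the promise can be kept with polynomial resources. We assume only a quantitative form of the box hypothesis. Write $\mathbf S_{-j}$ for the sources other than $S_j$. The *endpoint condition*, with constants $0<\alpha\le1$ and $\beta\ge1$, is that almost surely

$$\mathrm P(\pm S_j\ge1-t\mid\mathbf S_{-j})\ge\alpha t^\beta\qquad\text{for both signs, all }j\text{ and all }t\in(0,1].\tag{3}$$

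This is a lower bound only. It covers:

- conditional densities that vanish to any fixed order at the endpoints, or blow up there;
- clipped signals, and random fields on finite alphabets whose conditional probabilities are bounded below;
- an arbitrary random vector in $[-1,1]^K$ whose coordinates are independently replaced by uniform variables with a small fixed probability.

Condition (3) is preserved under arbitrary mixtures of laws, so the covariance of $\mathbf S$ can have eigenvalues of order $K$. It can also have eigenvalues of order $1/K$, as for the law on $\{\pm1\}^K$ proportional to $\exp(-|\sum_j s_j|)$.

We prove that, for fixed $\alpha$ and $\beta$, all such sources can be separated with polynomially many samples and operations (Theorem 3). Earlier guarantees are reviewed in Section 2. Section 3 constructs random linear constraints under which minimizing the sample range extracts a new source with inverse polynomial probability. Section 4 gives a test that rejects mixing solutions, and assembles the algorithm. The proofs are in the Appendix.

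## 2. Existing guarantees for bounded sources

Cruces [4] and Erdogan [5] developed the observation that a product support can replace independence into *bounded component analysis*. The finite sample guarantee of [5] assumes that the data contain the $2^K$ corners of the box. Tatli and Erdogan [18] and Hu and Huang [9] weakened this to a "sufficiently scattered" condition, which requires the convex hull of the source samples to contain the ball inscribed in the cube. These results characterize the global optimum of a nonconvex criterion. They do not show how to reach it in polynomial time.

Polynomial time methods are known under additional structure. Those of [6,7,13] use independence. Constant modulus sources can be separated algebraically [20]. Barak, Kelner and Steurer [1] and Ma, Shi and Steurer [12] allow dependent sources that are sparse and satisfy symmetry conditions on their moments. Lee, Mehrotra and Zampetakis [11] learn certain exponential families truncated to a box of constant mass whose axes are known. We know of no earlier polynomial bound for the class (3).

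Several of our tools come from the sum-of-squares literature. Penalizing the norm of a moment tensor, so that a relaxation represents all solutions, is the device of [10,16]. Rounding by a Gaussian contraction is due to [12]. The use of the chain rule for mutual information in Lemma 3 resembles correlation rounding [15].

The main new ingredient is Lemma 2. It implies that, modulo a computable subspace of small relative dimension, the outputs of bounded sample range can be approximated by polynomially many computable candidates.

## 3. Blind partial extraction of dependent sources via sample range minimization

Throughout, (3) holds, $K\ge2$ and $N\ge K^{C_0}$. The letter $C$ denotes constants depending only on $\alpha$, $\beta$ and an accuracy $\varepsilon$, which will itself be fixed in terms of $\alpha$ and $\beta$. Put

$$\delta=\frac{K\log N}{N},\qquad\zeta=N^{-1/(3\beta)},\qquad\eta=\zeta^{1/(2\beta+10)}.\tag{4}$$

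The constant $C_0$ is chosen last. Hence any fixed positive power of $\eta$ may be assumed smaller than any fixed power of $1/K$. We use this without further comment.

An *output* is an affine function $Y$ of $\mathbf X$. Outputs form a known space $\mathscr A$ of dimension $K+1$. For the analysis we write $Y=w_0+\sum_jw_jS_j$. Let $\mathrm E$ be the expectation over a fresh observation, and $\hat{\mathrm E}$ the sample mean. Define

$$\langle Y,F\rangle=\hat{\mathrm E}[YF],\qquad\|Y\|^2=\hat{\mathrm E}Y^2,\qquad\|Y\|_1=\mathrm E|Y|,\qquad\|Y\|_\infty=\sum_{j=0}^K|w_j|.$$

The last norm is the maximum of $|Y|$ over the source cube. Distances and projections refer to $\langle\cdot,\cdot\rangle$, which is observable. For an even constant $q\ge4$, to be fixed in Lemma 2, let

$$\mathscr B=\{Y:\max_n|Y(\mathbf X_n)|\le1\}\ \subset\ \mathscr B_q=\{Y:\hat{\mathrm E}Y^q\le1\}.$$

Given a nonzero $\xi\in\mathscr A$ orthogonal to the constants, consider the linear program

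$$\text{maximize }\langle\xi,Y\rangle\text{ over }Y\in\mathscr B.\tag{5}$$

Its solutions have sample extremes $\pm1$. Up to scale, they minimize the sample range under the constraint $\langle\xi,Y\rangle=1$. The difficulty is to find a good $\xi$.

For an output $Y$, set

$$Z_j=Y-w_jS_j,\qquad\Delta_j=(|w_j|+|Z_j|-1)_+,\qquad\omega_Y=(Y-1+\eta)_+.$$

Thus $\Delta_j$ is the largest overshoot of $|Y|$ above $1$ obtainable by moving $S_j$ alone. Since $|1-w_j|\le1-w_j+2\Delta_j$ and $|Z_j|\le1-w_j+\Delta_j$,

$$\|Y-S_j\|_1\le2(1-w_j)+3\,\mathrm E\Delta_j.\tag{6}$$

**Lemma 1.** *Every output satisfies*

$$\max_{j\ge1}|w_j|\le C\|Y\|_1,\qquad\|Y\|_\infty\le CK\|Y\|_1.\tag{7}$$

*Moreover, the following hold with probability at least $1-1/(2N)$.*

(i) *$|\hat{\mathrm E}\pi-\mathrm E\pi|\le\zeta$ for every monomial $\pi$ of degree at most $q$ in the sources, and $\frac12\mathrm EY^2\le\|Y\|^2\le2\,\mathrm EY^2$ on $\mathscr A$.*

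(ii) *$|\hat{\mathrm E}[\omega_YF^2]-\mathrm E[\omega_YF^2]|\le\zeta\|F\|_\infty^2$ for all $Y\in\mathscr B$ and $F\in\mathscr A$.*

(iii) *For all $Y\in\mathscr B$ and all $j$: $\mathrm P(|Y|>1)\le C\delta$, $\mathrm E\min(1,\Delta_j)\le C\delta^{1/\beta}$ and $\mathrm E\Delta_j\le\zeta$.*

Until Theorem 3, we fix a sample with these properties.

Suppose that the sources with indices in a set $T$, possibly empty, have been found. By this we mean that we hold outputs $\hat S_j$ which satisfy, after sign changes of the sources,

$$\|\hat S_j-S_j\|_\infty\le\eta^{1/4},\qquad j\in T.\tag{8}$$

Let $U$ be the set of the $r\ge1$ remaining indices. Let $\mathscr K$ be the span of $1$ and the $S_j$, $j\in T$, and define $\hat{\mathscr K}$ likewise from the $\hat S_j$. Let $\Pi$ and $\hat\Pi$ be the projections onto $\mathscr K^\perp$ and $\hat{\mathscr K}^\perp$. By (7), replacing each $S_j$ by $\hat S_j$ moves a unit vector of $\mathscr K$ by at most $CK\eta^{1/4}$. Hence the two spaces have equal dimensions, and

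$$\|\hat\Pi-\Pi\|_{\rm op}\le CK\eta^{1/4}.\tag{9}$$

We now relax the notion of a positive measure on pairs $(Y,\nu)$, where $Y\in\mathscr B_q$ and $\nu$ lies in the unit ball of $\hat{\mathscr K}^\perp$. A *pseudo-measure* is a linear functional $\mu$ on the polynomials of degree at most $2q$ in the coordinates of $(Y,\nu)\in\mathscr A\times\hat{\mathscr K}^\perp$. It must be nonnegative on $1-\hat{\mathrm E}Y^q$, and on

$$Q^2,\qquad(1-\|Y\|^2)Q^2,\qquad(1-\|\nu\|^2)Q^2$$

for every polynomial $Q$ of admissible degree. These are semidefinite constraints of size $K^{O(q)}$. Write $M_k=\mu[\nu^{\otimes k}]$, and consider the concave criterion

$$J(\mu)=\mu\big[\langle\nu,Y\rangle-\varepsilon\big]-\frac12\|M_2\|_{\rm F}^2-\frac\lambda2\|M_4\|_{\rm F}^2,\tag{10}$$

where $\|\cdot\|_{\rm F}$ is the Euclidean norm of a tensor. It rewards directions that correlate with a bounded output, and penalizes their repetition.

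**Lemma 2.** *For every $\varepsilon\in(0,1)$, there are an even $q\ge4$ and a $\lambda\ge1$, depending only on $\alpha,\beta,\varepsilon$, such that $J(\mu)\ge0$ implies $\mu[1]\le\varepsilon^2r$.*

The idea is to write the remaining sources as functions of a Gaussian vector. If a bounded function has a large linear part in some direction, its higher Hermite coefficients must compensate in that same direction. For outputs, the coefficients of each order lie in a space of dimension at most $r$. They cannot do so for many more than $r$ well-spread directions.

Compute a pseudo-measure $\mu$ with $J(\mu)\ge0$ and $J(\mu)\ge\sup J-\varepsilon^2/(2+2\lambda)$. Split $\hat{\mathscr K}^\perp$ orthogonally as $\mathscr V\oplus\mathscr W$, where $\mathscr V$ is spanned by the eigenvectors of $M_2$ with eigenvalue larger than $\varepsilon$. With $z=\Pi_{\mathscr W}\nu$ in orthonormal coordinates, define for every matrix $\mathbf G$ acting on $\mathscr W$

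$$\Phi(\mathbf G)=\mu\big[(z^{\mathrm T}\mathbf Gz)\,zz^{\mathrm T}\big].$$

Put $\tau=\varepsilon/\lambda$ and $d_0=\lceil4/\tau\rceil$, and choose $n_0$ with $(1-\tau/8)^{n_0}\le\varepsilon^2$. A *random direction* $\xi$ is generated as follows.

1. Draw $n_0$ independent matrices $\mathbf G_i$ with independent standard Gaussian entries.
2. Let $\mathscr U_i$ be spanned by the top $d_0$ eigenvectors of $\Phi(\mathbf G_i)$, or equal to $\mathscr W$ if $\dim\mathscr W\le d_0$.
3. Draw $\xi$ uniformly from the ball of radius $2$ in $\mathscr U_1+\dots+\mathscr U_{n_0}$.

**Theorem 1** (*Covering of the bounded outputs*). *One has $\dim\mathscr V\le\varepsilon r$. For every $Y\in\mathscr B_q$, a random direction satisfies $\|\xi-\Pi_{\mathscr W}Y\|\le5\varepsilon$ with probability at least $K^{-C}$.*

The subspace $\mathscr V$ is too large to be searched, and it may carry a fixed share of the variance of every source. The next lemma shows that it can be ignored. Let

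$$\mathscr F_j=\{F\in\mathscr A:\ w_j(F)=0,\ \mathrm E(|F|-1)_+\le\sqrt\zeta\}$$

be the compact convex set of nearly bounded outputs that do not involve $S_j$.

**Lemma 3.** *Let $\sigma=\alpha^216^{-\beta}/100$ and $\kappa=\sigma^4$. For every subspace $\mathscr V\subset\mathscr A$ of dimension at most $\kappa r$, there is $j\in U$ such that*

$$\operatorname{dist}(S_j-F,\ \mathscr K+\mathscr V)\ge\kappa\qquad\text{for all }F\in\mathscr F_j.$$

Some direction in $\mathscr W$ therefore separates $S_j$ from $\mathscr F_j$ with a fixed margin. It can be chosen as the projection of a nearly bounded output, so Theorem 1 finds it. From now on, $\varepsilon=\kappa^2/360$.

**Theorem 2** (*Partial extraction*). *There is $j\in U$ such that, with probability at least $K^{-C}$ over the random direction $\xi$, every solution $Y$ of (5) satisfies $\|Y-S_j\|_1\le C\sqrt\zeta$.*

## 4. Discriminating test and complete separation

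Other draws of $\xi$ may produce mixtures, which must be recognized blindly. When a source is near its maximum, the other sources remain free. When a mixture in $\mathscr B$ is near $1$, every source that contributes appreciably is almost always near an endpoint. The two cases can be told apart by counting degenerate directions.

Let $Y$ have sample extremes $\pm1$. We say that $Y$ *passes the test* if $\hat{\mathrm E}\omega_Y\ge\eta^{\beta+2}$ and the quadratic form $F\mapsto\hat{\mathrm E}[\omega_YF^2]$ on $\mathscr A$ has at most one eigenvalue, counted with multiplicity, smaller than $\eta\,\hat{\mathrm E}\omega_Y$.

**Lemma 4.** *Let $Y$ have sample extremes $\pm1$.*

(i) *If $\|Y-S_j\|_\infty\le\eta^{\beta+4}$ for some $j$, then $Y$ passes the test.*

(ii) *If $Y$ passes the test, then $\|Y\mp S_j\|_\infty\le\eta^{1/4}$ for some $j$ and some sign.*

The algorithm starts with no stored output and has two stages.

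*Stage 1.* Repeat $K$ times. Maximize (10) for the current $\hat{\mathscr K}$, draw $N$ random directions, and solve (5) for each. Store one solution that passes the test and lies at distance more than $2\eta^{1/4}$ from every stored output and its negative.

*Stage 2.* Let $\hat w_j(Y)$ be the coefficient of $\hat S_j$ when $Y$ is expanded in the basis $1,\hat S_1,\dots,\hat S_K$. For each $j$, return a maximizer $Y_j$ of $\hat w_j$ over $\mathscr B$.

Stage 2 maximizes the sample version of (1) over each row, with the other rows held at their Stage 1 values. We count operations on real numbers, and treat random draws and symmetric eigendecompositions as primitives of polynomial cost.

**Theorem 3** (*Polynomial time separation*). *For all $0<\alpha\le1$ and $\beta\ge1$ there are constants $C_0,C$ with the following property. Let $K\ge2$, let $\mathbf S\in[-1,1]^K$ satisfy (3), and let $\mathbf A$ be invertible. Given $\alpha$, $\beta$ and $N\ge K^{C_0}$ independent copies of $\mathbf X=\mathbf{AS}+\mathbf x_0$, the algorithm runs in time polynomial in $N$. With probability at least $1-1/N$, up to the order and signs of the sources,*

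$$\max_j\mathrm E|Y_j-S_j|\le C\Big(\frac{K\log N}{N}\Big)^{1/\beta}.\tag{11}$$

*If moreover $\mathrm P(S_j=\pm1\mid\mathbf S_{-j})\ge\alpha$ for both signs and all $j$, then on the same event the exact solutions of Stage 2 are the sources themselves.*

By (7), a bound of the form (11) also holds for the entrywise distance from the transfer matrix to a signed permutation matrix. The power of $N$ cannot be improved.

**Proposition 1** (*Optimality of the exponent*). *For every $\beta\ge1$ there are $\alpha,c>0$ such that, for all $K\ge2$ and $N\ge1$, no estimator makes the left side of (11) smaller than $cN^{-1/\beta}$ with probability at least $3/4$ in every model satisfying (3).*

**Remark 1.** The conditioning in (3) cannot be dropped. The uniform law on a disc satisfies the unconditional inequality with $\beta=3/2$, yet it is rotation invariant. Nor can moments of a fixed order suffice for all $\alpha$. Independent sources following the $n$-point Gauss–Hermite law, rescaled to have extreme nodes $\pm1$, satisfy (3) for some $\alpha>0$, and their joint moments of order below $2n$ are rotation invariant.

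## 5. Conclusion

The discriminacy of the range contrast suggested that a box-shaped support makes BSS tractable without independence. Under the quantitative condition (3), with $\alpha$ and $\beta$ fixed, this is true in terms of both samples and computation. A concave program proposes constraints, sample range minimization turns them into outputs, and an eigenvalue test discards the mixtures.

The constant $C_0$ is far too large for practical use, and the theorem makes no claim about the local maxima of the sample version of (1). Lowering the exponent and allowing observation noise are left open.

## Appendix

**Proof of Lemma 1.** Put $p=\alpha2^{-\beta}$. Given $\mathbf S_{-j}$, the variable $Z_j$ is constant, and $w_jS_jZ_j\ge0$ on one of the events $\{S_j\ge\frac12\}$, $\{S_j\le-\frac12\}$. Hence

$$\mathrm P\big(|Y|\ge|w_j|/2\mid\mathbf S_{-j}\big)\ge p.\tag{12}$$

Together with $|w_0|\le\|Y\|_1+\sum_{j\ge1}|w_j|$, this gives (7).

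(i) Since $N\zeta^2\ge N^{1/3}$, Hoeffding's inequality and a union bound give the claim on monomials, with failure probability at most $1/(6N)$. Then $|\hat{\mathrm E}Y^2-\mathrm EY^2|\le\zeta\|Y\|_\infty^2\le\frac12\mathrm EY^2$ by (7). In particular, every $Y\in\mathscr B$ has $\|Y\|_\infty\le CK$ and $\max_{j\ge1}|w_j|\le C'$, for a constant $C'\ge1$.

(ii) The deterministic ball $\{\|Y\|_\infty\le CK\}$ has a $\zeta/4$-net of size $(CK/\zeta)^{K+1}$ for $\|\cdot\|_\infty$. For $Y$ in the net and a monomial $\pi$ of degree at most two, the sample mean of $\omega_Y\pi$ deviates by more than $\zeta/2$ with probability at most $2\exp(-N\zeta^2/(CK^2))$. The union of these events has probability at most $1/(6N)$. As $|\omega_Y-\omega_{Y'}|\le\|Y-Y'\|_\infty$, expanding $F^2$ proves (ii).

(iii) Half-spaces have Vapnik–Chervonenkis dimension $K+1$. By the net theorem of [2], except with probability $1/(6N)$, every open half-space containing no observation has probability at most $C\delta$. Thus $\mathrm P(|Y|>1)\le C\delta$ on $\mathscr B$.

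Condition on $\mathbf S_{-j}$ and suppose that $\Delta_j>0$. If $S_j$ is within $\min(1,\Delta_j)/(2C')$ of the appropriate endpoint, then $|Y|\ge1+\Delta_j/2$. By (3), $\mathrm E\min(1,\Delta_j)^\beta\le C\delta$, and Jensen's inequality gives the second bound. Finally $\Delta_j\le CK$, so $\mathrm E\Delta_j\le CK\delta^{1/\beta}\le\zeta$. □

**Proof of Lemma 2.** Write $m=\mu[1]$ and $\rho=\varepsilon^5/16$.

*Properties of pseudo-measures.* Positivity on squares gives the Cauchy–Schwarz inequality for $\mu$, including for vectors of polynomials. If $\ell$ is a linear form of norm at most one in $Y$ or in $\nu$, the constraints give $\mu[\ell^2Q^2]\le\mu[Q^2]$. By induction and Cauchy–Schwarz, $|\mu[\pi]|\le m$ for any product $\pi$ of at most $2q$ such forms.

Each $w_i$ is a linear form of norm at most $CK$. Expanding $Y^q$ and using Lemma 1(i), we get

$$\mu[\mathrm EY^q]\le\mu[\hat{\mathrm E}Y^q]+\zeta(K+1)^q(CK)^qm\le2m.\tag{13}$$

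Next, $\|M_{2k}\|_{\rm F}^2=(\mu\otimes\mu)[\langle\nu,\nu'\rangle^{2k}]$. Kronecker products of positive semidefinite matrices are positive semidefinite. So $\mu\otimes\mu$ is nonnegative on squares, and on squares multiplied by $1-\|\nu\|^2$ or $1-\|\nu'\|^2$. Multiplying the identity

$$1-\langle\nu,\nu'\rangle^2=(1-\|\nu\|^2)+\|\nu\|^2(1-\|\nu'\|^2)+\sum_{a<b}(\nu_a\nu'_b-\nu_b\nu'_a)^2$$

by even powers of $\langle\nu,\nu'\rangle$ therefore shows that

$$\|M_{2k}\|_{\rm F}\le\|M_4\|_{\rm F},\qquad2\le k\le q.\tag{14}$$

*Gaussian representation of the sources.* Let $\mathbf g=(g_j)_{j\in U}$ be standard Gaussian and independent of $\mathbf S_T=(S_i)_{i\in T}$. Following [17], generate the $S_j$, $j\in U$, in increasing order of $j$ by conditional quantile transforms. Given $\mathbf S_T$ and the sources already generated, $S_j=\psi(g_j)$ with $\psi$ nondecreasing.

Condition (3) persists under coarser conditioning. Hence $\psi(x)-\psi(-x)\ge1$ for $x>x_p$, where $x_p\ge0$ is the upper $p$-quantile of the standard Gaussian law. It follows that

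$$\mathrm E[S_jg_j]\ge c_1:=\mathrm E[g_j\mathbf 1_{g_j>x_p}]>0,\qquad\mathrm E[S_ig_j]=0\quad(i,j\in U,\ i<j).$$

Let $H_k(\mathbf g)$ be the symmetric Hermite tensors, defined by $\exp(h\cdot\mathbf g-|h|^2/2)=\sum_k\langle H_k(\mathbf g),h^{\otimes k}\rangle/k!$. For $k\ge1$, put $L_kY=\mathrm E[YH_k(\mathbf g)]$. The operator $L_k$ vanishes on $\mathscr K$, so its rank is at most $r$. Bessel's inequality and Lemma 1(i) give $\|L_k\|_{\rm op}^2\le2\,k!$.

The vectors $\Pi S_j$, $j\in U$, span a volume of at most one. Their images under $L_1$ form a triangular matrix with determinant at least $c_1^r$. So the singular values of $L_1$ on $\mathscr K^\perp$ have product at least $c_1^r$, and each is at most $\sqrt2$. Consequently at most $\rho r$ of them are smaller than $\gamma=(c_1/\sqrt2)^{1/\rho}$.

Write $\Pi=P_0+P_1$, where $P_0$ projects onto the right singular vectors of these small singular values. By the singular value decomposition, there is a contraction $\Gamma:\mathscr A\to\mathbb R^U$ with $L_1^*\Gamma=\gamma P_1$. Set $h=\Gamma\nu$, so that $\langle L_1Y,h\rangle=\gamma\langle P_1\nu,Y\rangle$.

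*Use of boundedness.* Let $g_0$ be a further independent standard Gaussian variable. Choose an even $q\ge4$ so large that $\theta=(\mathrm Eg_0^q)^{1/q}\ge8/(\gamma\varepsilon)$. By Young's inequality, the binary form

$$\phi(t,y)=(q-1)(t/\theta)^q+y^q-q(t/\theta)^{q-1}y$$

is nonnegative, and it is therefore a sum of squares.

Substitute $y=Y$ and $t=h\cdot\mathbf g+h_0g_0$, where $h_0^2=1-|h|^2$. Each square takes the form $(Q_0+h_0g_0Q_1)^2$, where $Q_0,Q_1$ are polynomials in $(Y,\nu)$ that are even in $g_0$. Averaging over the sign of $g_0$ gives $Q_0^2+(1-|h|^2)g_0^2Q_1^2$. Since $\Gamma$ is a contraction, $1-|h|^2$ is $1-\|\nu\|^2$ plus a sum of squares. Thus $\mathrm E\phi(t,Y)$ is a polynomial in $(Y,\nu)$ on which $\mu$ is nonnegative.

We now compute this polynomial. The variable $t$ is standard Gaussian, so $\mathrm E(t/\theta)^q=1$. In terms of Hermite polynomials,

$$t^{q-1}=\theta^q\Big(t+\sum_{k=3}^{q-1}a_k\mathrm{He}_k(t)\Big),$$

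where the $a_k$ depend only on $q$. The generating function shows that the average of $\mathrm{He}_k(t)$ over $g_0$ is $\langle H_k(\mathbf g),h^{\otimes k}\rangle$. Using (13), we obtain

$$\gamma\,\mu[\langle P_1\nu,Y\rangle]+\sum_{k=3}^{q-1}a_k\,\mu[\langle L_kY,h^{\otimes k}\rangle]\le\frac{2m}{\theta}\le\frac{\gamma\varepsilon m}{4}.\tag{15}$$

*Bound on the mass.* By Cauchy–Schwarz, the rank bound and (14),

$$\mu[\langle L_kY,h^{\otimes k}\rangle]^2\le m\,\mu\big[\|L_k^*h^{\otimes k}\|^2\big]\le m\,\|L_kL_k^*\|_{\rm F}\|M_{2k}\|_{\rm F}\le2\,k!\,m\sqrt r\,\|M_4\|_{\rm F}.$$

Likewise $\mu[\langle P_0\nu,Y\rangle]^2\le m\sqrt{\rho r}\,\|M_2\|_{\rm F}$. By (9), $\mu[\langle(\hat\Pi-\Pi)\nu,Y\rangle]\le\varepsilon m/4$. Since $\nu=P_0\nu+P_1\nu+(\hat\Pi-\Pi)\nu$, these estimates and (15) give

$$\mu[\langle\nu,Y\rangle]\le\frac{\varepsilon m}2+\big(m\sqrt{\rho r}\,\|M_2\|_{\rm F}\big)^{1/2}+\big(mC_1\sqrt r\,\|M_4\|_{\rm F}\big)^{1/2},$$

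where $C_1$ depends only on $\gamma$ and $q$.

Take $\lambda=\max(1,C_1^2/\rho)$, and apply $\sqrt{mx}\le\varepsilon m/8+2x/\varepsilon$ to the last two terms. Insert the result in (10), and maximize over the values of $\|M_2\|_{\rm F}$ and $\|M_4\|_{\rm F}$. This yields

$$J(\mu)\le-\frac{\varepsilon m}4+\frac{2r}{\varepsilon^2}\Big(\rho+\frac{C_1^2}\lambda\Big)\le\frac\varepsilon4(\varepsilon^2r-m).\qquad\square$$

**Proof of Theorem 1.** The matrix $M_2$ is positive semidefinite, with trace at most $\mu[1]\le\varepsilon^2r$. Hence $\dim\mathscr V\le\varepsilon r$.

Let $Y\in\mathscr B_q$, and let $v\in\mathscr W$ be a unit vector. Adding to $\mu$ a point mass $s$ at $(Y,v)$ gives a pseudo-measure, and changes $J$ by

$$s\big(\langle v,Y\rangle-\varepsilon-\mu[\langle z,v\rangle^2]-\lambda\mu[\langle z,v\rangle^4]\big)-(1+\lambda)s^2/2.$$

Take $s=\varepsilon/(1+\lambda)$. The near optimality of $\mu$ and the bound $\mu[\langle z,v\rangle^2]\le\varepsilon$ give

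$$\langle v,Y\rangle\le3\varepsilon+\lambda\,\mu[\langle z,v\rangle^4].\tag{16}$$

Suppose that $\langle v,Y\rangle>4\varepsilon$. The matrix $\Phi_0=\Phi(vv^{\mathrm T})$ is positive semidefinite with trace at most one, and $v^{\mathrm T}\Phi_0v\ge\tau$ by (16). We claim that

$$\mathrm P\big(\|\Pi_{\mathscr U_i}v\|^2\ge\tau/8\big)\ge K^{-C}.\tag{17}$$

Let $\Phi_{ab}=\mu[z_az_bzz^{\mathrm T}]$. For a unit vector $x$, Cauchy–Schwarz and $\mu[zz^{\mathrm T}]\preceq\mathbf I$ give $\|\Phi_{ab}x\|^2\le\mu[z_a^2z_b^2\langle z,x\rangle^2]$. The sum over $a,b$ is at most $\mu[\|z\|^4\langle z,x\rangle^2]\le1$. Therefore $\mathrm E\,\Phi(\mathbf G_i)^2\preceq\mathbf I$.

Write $\mathbf G_i=g\,vv^{\mathrm T}+\mathbf G'$, where $g=v^{\mathrm T}\mathbf G_iv$ is standard Gaussian and independent of $\mathbf G'$. Then also $\mathrm E\,\Phi(\mathbf G')^2\preceq\mathbf I$. A centered symmetric Gaussian matrix $\mathbf H$ of order $d$ with $\mathrm E\mathbf H^2\preceq\mathbf I$ satisfies $\mathrm P(\|\mathbf H\|_{\rm op}\ge x)\le2d\,e^{-x^2/2}$ [19, Theorem 4.1]. So, with probability at least $K^{-C}$, both

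$$\|\Phi(\mathbf G')\|_{\rm op}\le\sqrt{2\log4K}\qquad\text{and}\qquad g\ge(4/\tau)\sqrt{2\log4K}.$$

On this event, $\Psi=\Phi(\mathbf G_i)/g$ is within $\tau/4$ of $\Phi_0$ in operator norm. Its eigenvalues are at most $2$, and those after the first $d_0$ are at most $1/d_0+\tau/4\le\tau/2$. Hence

$$3\tau/4\le v^{\mathrm T}\Psi v\le2\|\Pi_{\mathscr U_i}v\|^2+\tau/2,$$

which proves (17).

Let $e_i$ be the residual of $\Pi_{\mathscr W}Y$ after projection onto $\mathscr U_1+\dots+\mathscr U_i$. The norms $\|e_i\|$ are nonincreasing, and $\|e_0\|\le1$. If $\|e_{i-1}\|>4\varepsilon$, then (17) applies to $v=e_{i-1}/\|e_{i-1}\|$, because $\langle v,Y\rangle=\|e_{i-1}\|$. With conditional probability at least $K^{-C}$, we then have $\|e_i\|^2\le(1-\tau/8)\|e_{i-1}\|^2$.

Therefore $\|e_{n_0}\|\le4\varepsilon$ with probability at least $K^{-Cn_0}$. Finally, $\xi$ falls within $\varepsilon$ of $\Pi_{\mathscr W}Y-e_{n_0}$ with conditional probability at least $(\varepsilon/2)^{n_0d_0}$. □

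**Proof of Lemma 3.** Any $F\in\mathscr F_j$ has $\|F\|_1\le2$, hence $\|F\|_\infty\le CK$. By Lemma 1(i),

$$\hat{\mathrm E}F^q\le1+q(CK)^{q-1}\sqrt\zeta+(CK)^q\zeta\le2.$$

Minkowski's inequality then gives

$$(S_j-F)/3\in\mathscr B_q,\qquad\|S_j-F\|\le3.\tag{18}$$

Let $\ell_1,\dots,\ell_d$ be an orthonormal basis of $\Pi\mathscr V$, so $d\le\kappa r$. For a fresh source vector, let $\mathbf O$ have components $O_i=\ell_i+\sigma G_i$, where the $G_i$ are independent standard Gaussian noises. The capacity bound for the Gaussian channel [3] limits the mutual information:

$$I(\mathbf S;\mathbf O)\le\sum_i\frac{\mathrm E\ell_i^2}{2\sigma^2}\le\frac d{\sigma^2}\le\sigma^2r.$$

Let $\mathcal G_j$ be generated by $\mathbf S_T$ and the $S_i$ with $i\in U$, $i<j$. By the chain rule, some $j\in U$ has $I(S_j;\mathbf O\mid\mathcal G_j)\le\sigma^2$. Let $S_j'$ have the same conditional law as $S_j$ given $\mathcal G_j$, and be conditionally independent of $\mathbf O$. By Pinsker's inequality, the laws of $(S_j,\mathbf O,\mathbf S_T)$ and $(S'_j,\mathbf O,\mathbf S_T)$ differ by at most $\sigma$ on every event.

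Suppose that the conclusion fails for this $j$ and some $F\in\mathscr F_j$. Orthogonal projection gives

$$F-S_j=F_0+\sum_ib_i\ell_i+e,$$

with $F_0\in\mathscr K$, $\sum_ib_i^2\le9$ and $\|e\|<\kappa$. The variable $D=F_0+\sum_ib_iO_i$ is a function of $(\mathbf O,\mathbf S_T)$, and

$$\mathrm E|F-S_j-D|\le\sqrt2\,\kappa+3\sigma\le5\sigma.$$

By (12), $\mathrm P(|F-S_j|\ge\frac12)\ge p$. Markov's inequality then gives $\mathrm P(|D|\ge\frac14)\ge p-20\sigma$. Applying (3) to $S_j'$ with $t=\frac18$, we get

$$\mathrm P\big(|S'_j+D|\ge\tfrac98\big)\ge\alpha8^{-\beta}(p-20\sigma)\ge80\sigma.$$

On the other hand, since $F\in\mathscr F_j$,

$$\mathrm P\big(|S_j+D|\ge\tfrac98\big)\le8\,\mathrm E(|S_j+D|-1)_+\le8(\sqrt\zeta+5\sigma)\le48\sigma.$$

These probabilities differ by more than $\sigma$, a contradiction. □

**Proof of Theorem 2.** Apply Lemma 3 to the subspace $\mathscr V$ of Theorem 1. By (9) and (18), every point of the compact convex set $\Pi_{\mathscr W}(S_j-\mathscr F_j)$ has norm at least $\kappa/2$. Its point $b$ of least norm satisfies

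$$\langle b,S_j-F\rangle\ge\|b\|^2\ge\kappa^2/4\qquad\text{for all }F\in\mathscr F_j.$$

By (18) and Theorem 1, $\|\xi-b/3\|\le5\varepsilon$ with probability at least $K^{-C}$. On this event,

$$\langle\xi,S_j-F\rangle\ge\kappa^2/12-15\varepsilon=\kappa^2/24=:\kappa'\qquad\text{for all }F\in\mathscr F_j.\tag{19}$$

Taking $F=0$ shows that $s=\langle\xi,S_j\rangle$ lies in $[\kappa',2]$.

Let $Y$ solve (5), and put $t=1-|w_j|+2\sqrt\zeta$. Since $|w_j|-1\le\mathrm E\Delta_j\le\zeta$, we have $t\ge\sqrt\zeta$. Also $|Z_j|\le t+\Delta_j$, so $Z_j/t\in\mathscr F_j$. As $S_j\in\mathscr B$, optimality and (19) give

$$s\le\langle\xi,Y\rangle\le w_js+t(s-\kappa').$$

This implies both $1-w_j\le t$ and $t\kappa'\le(t-1+w_j)s\le4\sqrt\zeta$. Inequality (6) concludes the proof. □

**Proof of Lemma 4.** (i) Let $\omega=\omega_{S_j}$. By (3), $\mathrm E\omega\ge\alpha(\eta/2)^{\beta+1}$. By Lemma 1(ii),

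$$|\hat{\mathrm E}[\omega_YF^2]-\mathrm E[\omega F^2]|\le2\eta^{\beta+4}\|F\|_\infty^2.$$

Taking $F=1$ gives $\eta^{\beta+2}\le\hat{\mathrm E}\omega_Y\le2\,\mathrm E\omega$.

Reweighting the source law by $\omega$ leaves the conditional law of $S_k$ given $\mathbf S_{-k}$ unchanged for $k\ne j$. So (7) holds for the reweighted law on the hyperplane $w_j(F)=0$. On this hyperplane,

$$\hat{\mathrm E}[\omega_YF^2]\ge\big((CK)^{-2}\,\mathrm E\omega-2\eta^{\beta+4}\big)\|F\|_\infty^2\ge\eta\,\hat{\mathrm E}\omega_Y\,\|F\|^2.$$

By the min-max principle, $Y$ passes the test.

(ii) Suppose that $|w_i|\ge\eta^{1/3}$ for an index $i\ge1$, and put $F_i=1-\operatorname{sign}(w_i)S_i$. Wherever $\omega_Y>0$,

$$0\le|w_i|F_i=|w_i|+Z_i-Y\le\eta+\Delta_i.$$

There we have $F_i^2\le2\eta^{4/3}+2\eta^{-2/3}\Delta_i^2$. Both $\omega_Y$ and $\Delta_i$ are at most $CK$. Lemma 1(ii), (iii) and $\hat{\mathrm E}\omega_Y\ge\eta^{\beta+2}$ therefore give

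$$\hat{\mathrm E}[\omega_YF_i^2]\le2\eta^{4/3}\,\hat{\mathrm E}\omega_Y+CK^2\eta^{-2/3}\zeta\le3\eta^{4/3}\,\hat{\mathrm E}\omega_Y.$$

If there were two such indices $i\ne k$, then by (7) we would have $\hat{\mathrm E}[\omega_YF^2]\le C\eta^{4/3}\hat{\mathrm E}\omega_Y\|F\|^2$ on the plane spanned by $F_i$ and $F_k$. The test would fail. Hence $\|Y-w_0-w_jS_j\|_\infty\le K\eta^{1/3}$ for some $j$.

By (3) and Lemma 1(ii), $\hat{\mathrm E}\omega_{\pm S_j}>0$. So the sample extremes of $S_j$ are within $\eta$ of $\pm1$. Those of $Y$ equal $\pm1$, and $|w_j|\le C$. It follows that $|w_0|$ and $\big||w_j|-1\big|$ are at most $CK\eta^{1/3}$. Thus $\|Y\mp S_j\|_\infty\le CK\eta^{1/3}\le\eta^{1/4}$. □

**Proof of Theorem 3.** Assume the conclusions of Lemma 1.

*Stage 1.* By Lemma 4(ii) and the distance rule, the stored outputs satisfy (8) for distinct sources. In each round, Theorem 2 and (7) show that a draw produces an output within $CK\sqrt\zeta\le\eta^{\beta+4}$ of a new source, in $\|\cdot\|_\infty$, with probability at least $K^{-C}$.

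Such an output passes the test by Lemma 4(i). It also meets the distance rule, since $\|S_j\pm S_k\|\ge1/C$ for $j\ne k$ by (7). The probability that some round fails is at most $K(1-K^{-C})^N\le1/(2N)$.

*Stage 2.* The norm $\|\cdot\|_\infty$ is the $\ell_1$ norm of the source coefficients. By (8), the change of basis is within $\eta^{1/4}$ of the identity in the corresponding operator norm. Hence

$$|\hat w_j(F)-w_j(F)|\le2\eta^{1/4}\|F\|_\infty\le\tfrac14\|F\|_1\qquad\text{for all }F\in\mathscr A.$$

Let $Y=Y_j$ and $D=\|Y-S_j\|_1$. Optimality gives $\hat w_j(Y-S_j)\ge0$, so $1-w_j\le D/4$. By (6),

$$D\le6\,\mathrm E\Delta_j.\tag{20}$$

In particular $D\le6\zeta$, and therefore $\Delta_j\le\|Y-S_j\|_\infty\le CKD\le1$. Lemma 1(iii) and (20) now give (11).

If both endpoints have conditional probability at least $\alpha$, then $\alpha\,\mathrm P(\Delta_j>0)\le\mathrm P(|Y|>1)\le C\delta$. With $\Delta_j\le CKD$, (20) becomes $D\le CK\delta D$, which forces $D=0$.

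*Running time.* By Lemma 2, adding the constraint $\mu[1]\le K$ does not change $\sup J$. In orthonormal coordinates, all pseudo-moments are then bounded by $K$. The feasible set contains a ball of radius $K^{-C}$, centered at the moments of the uniform probability measure on a sufficiently small cube about the origin. Likewise, $\mathscr B$ lies between the balls of radii $1/(CK)$ and $1$.

Both sets have polynomial time separation oracles. The ellipsoid method [8] therefore returns feasible points within $1/N$ of the optimum in polynomial time. For (10) this is sufficient, after replacing $\mu$ by $0$ if $J(\mu)<0$. Approximate solutions of (5) are rescaled to have sample extremes $\pm1$, which does not decrease a positive objective. An objective error of $1/N$ adds at most $C/N$ to the bounds in Theorem 2 and (20), and leaves (11) unchanged. Outside the events considered above, the algorithm is stopped at the same time bound. □

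**Proof of Proposition 1.** For $0<t\le\frac12$, let $\varphi(x)=\max(1-|x|,t)^{\beta-1}$. Consider two laws of $\mathbf X$ with density proportional to $\varphi(x_1)$. The first is supported on $[-1,1]^K$ and has $\mathbf S=\mathbf X$. The second is supported on

$$\{|x_1-tx_2|\le1,\ |x_j|\le1\text{ for }j\ge2\},$$

and has $S_1=X_1-tX_2$ and $S_j=X_j$ for $j\ge2$.

Shifting the argument of $\varphi$ by at most $t$ changes its value by a factor of at most $2^{\beta-1}$. Both source densities are thus within a constant factor of the product density proportional to $\varphi(s_1)$. Hence (3) holds with an $\alpha$ depending only on $\beta$.

The supports differ only where $\big||x_1|-1\big|\le t$, so the two laws are within $Ct^\beta$ in total variation. For $t=c'N^{-1/\beta}$ with $c'$ small, the laws of the two samples are within $1/4$.

Suppose that an estimate has error at most $e=cN^{-1/\beta}$, and select its output with the largest absolute coefficient on $x_1$. By (7), the absolute coefficient of this output on $x_2$ is at most $Ce$ in the first model, and at least $t-Ce$ in the second. For small $c$, these two events are disjoint. They cannot both have probability at least $3/4$ under laws that are within $1/4$ of each other. □
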